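# Global suppression of seizure-like dynamics by slow ATP production in a spiking population, and its failure at a hard excitability edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of the ketogenic diet proposed by Eydam, Franović and Kang: an infinite, noiseless, globally coupled population of excitatory quadratic integrate-and-fire neurons sharing a pool of adenosine triphosphate (ATP). Evidence that slow ATP production suppresses its seizure-like oscillations has so far been numerical, and restricted to Lorentzian heterogeneity. We prove a global result for the unreduced population, assuming that some neurons fire spontaneously at full ATP. Suppose that the density of excitabilities decays regularly at its upper end, as Lorentzian and Gaussian densities and those vanishing like any positive power do. Then, for every coupling strength, sufficiently slow production drives every initial density to the same asynchronous state. In these examples, the production time we require is within logarithmic factors of one at which that state is still linearly unstable. The conclusion fails if the density ends in a jump and the ATP cost of a spike is large enough. In that case, for every coupling strength and all sufficiently slow production, an open set of initial states never becomes stationary. Among densities with a power-law edge, slow production therefore succeeds for all couplings and spike costs if and only if the density vanishes at the edge.

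> The ketogenic diet helps many epilepsy patients who do not respond to drugs. One proposed mechanism is a feedback loop: spikes deplete ATP, depletion opens potassium channels, and the channels restrain further spiking. Slow negative feedback is also a standard cause of bursting, so it is not evident when this loop removes seizures and when it sustains them. We address the question in an infinite population of spiking neurons with a common ATP pool. If the most excitable neurons taper off regularly, a sufficiently strong diet removes all persistent collective oscillations, however strong the recurrent excitation. If they end abruptly and spikes are costly enough, oscillations survive arbitrarily strong diets.

## I. Introduction

Next-generation neural mass models describe populations of quadratic integrate-and-fire (QIF) neurons by a few exact equations [1,2]. Their standard form assumes a Lorentzian distribution of excitabilities, and under regularity assumptions on the initial state the reduced description is known to be attracting [3–5]. Other distributions have been treated through rational approximations, which lead to larger systems [6–8]. The resulting dynamics can differ qualitatively from the Lorentzian case [8].

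Eydam, Franović and Kang [9] applied this framework to the ketogenic diet. In their model, which builds on Refs. [10–12], ATP depletion activates a potassium conductance, and the diet acts through the ATP production time $\tau$. By numerical continuation of a three-dimensional system, they found that increasing $\tau$ restabilizes the asynchronous state. They also found that seizure-like cycles can coexist with that state. A similar loss of synchrony under strong global adaptation is seen in other Lorentzian mean-field models [13,14].

Coexistence means that local stability does not amount to a cure. The therapeutic question is whether a strong enough diet leaves no seizure-like regime at all, whatever the initial state. One also needs to know whether the answer depends on the Lorentzian assumption. Its heavy tail supplies neurons that fire, and consume ATP, at every value of the conductance.

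We answer these questions for infinite populations with a bounded density of excitabilities, in which some neurons fire spontaneously at full ATP. Theorem 1 shows that if the density decays regularly at its upper end, then at any coupling strength all solutions converge to one asynchronous state once $\tau$ is large. It also estimates how large $\tau$ must be. Theorem 2 shows that if the density ends in a jump and spikes are sufficiently costly, this fails for all large $\tau$.

The closest rigorous results concern the Kuramoto model. Dietert proved global stability of incoherence below a coupling threshold [15], and partially locked states are known to be locally stable under a spectral condition [16]. Here the coupling is arbitrary, the result is global, and the limiting state contains both resting and firing neurons.

Our tools come from the relation between QIF neurons and linear second-order equations, used already by Ermentrout and Kopell [17], and from Sturm–Liouville and Weyl theory [18]. Lemma 3 is a version of the attraction results [3–5], close in spirit to the value-distribution theorem of Breimesser and Pearson [19]. The decomposition into Lorentzians in Lemma 5 is a real form of the Helffer–Sjöstrand formula [20]. The main technical step is a fading-memory estimate that holds uniformly over time-dependent inputs.

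Section II defines the model, and Sec. III develops the mean-field estimates. Sections IV and V prove Theorems 1 and 2. Section VI discusses the results and their limits.

## II. Model of microscopic dynamics

Without external stimulation, and with the maximal ATP concentration scaled to one, the model of Ref. [9] is

$$
dV=(V^2+\eta-gV)\,dt+K\,dM,\qquad g=\frac{\alpha}{C},\qquad dC=\frac{1-C}{\tau}\,dt-\epsilon C\,dM. \tag{1}
$$

A neuron spikes when $V$ reaches $+\infty$ and restarts from $-\infty$. The function $M(t)$ is the number of spikes per neuron in $(0,t]$, so its derivative is the firing rate. We take $\alpha,\epsilon,\tau>0$, $K\ge0$ and $0<C(0)\le1$.

Throughout, the excitabilities $\eta$ have a bounded probability density $p$ with $\int\sqrt{[\eta]_+}\,p\,d\eta<\infty$, where $[\,\cdot\,]_+$ is the positive part. The upper end of its support satisfies
$$\alpha^2/4<\eta_{\max}\le\infty ,$$
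which says that some neurons fire spontaneously at $C=1$.

The conductance obeys

$$
d\log g=\epsilon\,dM-\frac{g-\alpha}{\alpha\tau}\,dt,\qquad g\ge\alpha. \tag{2}
$$

The shift $u=V-g/2$ gives

$$
du=(u^2+\eta)\,dt-dq,\qquad dq=\tfrac14g^2\,dt+\tfrac12\,dg-K\,dM. \tag{3}
$$

We call $q$ the *drive*. All drives below are continuous and of locally bounded variation. A drive is *bounded* if its variation on unit intervals is uniformly bounded. Putting $u=-\varphi'/\varphi$, we obtain

$$
d\varphi'=\varphi\,(dq-\eta\,dt). \tag{4}
$$

Spikes are the zeros of $\varphi$, and $n_{s,t}(\eta,u_0)$ denotes their number in $(s,t]$ when $u(0)=u_0$. The pair $(\varphi,\varphi'-q\varphi)$ solves a linear differential equation with coefficients polynomial in $q$. Hence the transfer matrices of (4) depend continuously on $q$ in the uniform norm. They act on $u$ by Möbius maps, so a population with a density in $(V,\eta)$ keeps one.

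An *initial state* consists of $C(0)$ and any probability density $\rho_0(V,\eta)$ with marginal $p$. A *solution* is a continuous nondecreasing function $M$ such that, with the drive given by (2) and (3),

$$
M(t)=\iint n_{0,t}\big(\eta,V-g(0)/2\big)\,\rho_0(V,\eta)\,dV\,d\eta . \tag{5}
$$

An *asynchronous state* has constant conductance $g_*$, rate $r_*$ and firing threshold $h$, with

$$
h=\frac{g_*^2}{4}-Kr_*,\qquad g_*=\alpha(1+\epsilon\tau r_*),\qquad r_*=\Phi(h):=\frac1\pi\int\sqrt{[\eta-h]_+}\;p(\eta)\,d\eta. \tag{6}
$$

In this state, neurons with $\eta<h$ rest at $u=-\sqrt{h-\eta}$. For $\eta>h$, the variable $u$ has a centered Lorentzian law of half-width $\sqrt{\eta-h}$.

A solution *converges* to this state if $g(t)\to g_*$, if $M(t+s)-M(t)\to r_*s$ for every $s>0$, and if the joint law of $(u,\eta)$ converges weakly to the law just described. We call $\tau$ **curative** if all solutions, from all initial states, converge to the same asynchronous state.

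**Lemma 1.** *Every initial state has a solution on $[0,\infty)$. Along every solution, $g$ and the drive are bounded.*

*Proof.* Prescribe any continuous nondecreasing $M$, and let $k=\max(1,2K,\sqrt{[\eta]_+})$. Between consecutive spikes, $\arctan([V]_+/k)$ rises by $\pi/2$. By (1), its differential is at most $k\,dt+K\,dM/k$. Therefore

$$
n_{s,t}\le1+k(t-s)+\tfrac13\big(M(t)-M(s)\big). \tag{7}
$$

For a solution this gives $M(t+1)-M(t)\le B:=\frac32(1+\int kp\,d\eta)$. Equation (2) then bounds $g$ and the drive.

For existence, consider the continuous nondecreasing $M$ on $[0,1]$ with $M(0)=0$ and $M(1)\le B$. By (7), the right side of (5) preserves the bound $B$. For bounded $\eta$, the transfer matrices are uniformly bounded on this set. The initial angles $\arctan u_0$ that produce a spike in $(s,t]$ therefore have measure $O(t-s)$, and the images of the map (5) are equicontinuous.

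Uniform convergence of $M$ implies convergence of $n_{0,t}$ for almost every neuron, so the map is continuous by dominated convergence. Schauder's theorem gives a fixed point, and we repeat on successive unit intervals. ∎

Our results apply to every solution, so uniqueness is not needed.

We use two classical counting facts. First, by Sturm separation, two neurons with the same $\eta$ and drive have counts that differ by at most one on any interval. Second, for any $k>0$ the substitution $u=k\tan\vartheta$ gives $d\vartheta=k\,dt+k^{-1}\cos^2\vartheta\,[(\eta-k^2)dt-dq]$. Hence

$$
-1-\frac{B_-}{\pi k}\;\le\; n_{s,t}-\frac{k(t-s)}{\pi}\;\le\;1+\frac{B_+}{\pi k}, \tag{8}
$$

where $B_\pm$ are the positive and negative masses of $(\eta-k^2)dt-dq$ on $(s,t]$. In particular, $n_{t,t+1}\lesssim1+\sqrt{[\eta]_+}$ for a bounded drive. Here $\lesssim$ means inequality up to a constant factor, and $\asymp$ means that it holds in both directions.

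## III. Mean-field system for general heterogeneity

The *reference population* receives the same drive as the actual one, but all its neurons start from a spike, $\varphi(0)=0$. We write $u_0=\infty$ for this condition and $n^\infty_{s,t}(\eta)$ for the counts.

For $z=\xi+iy$ with $y>0$, let $P_z(\eta)=y/(\pi|\eta-z|^2)$ be the Lorentzian density, and put $\langle z\rangle=1+|z|$. Let $u(t;z,w)$ solve (3) with $\eta=z$ and $u(0)=w$, where $\operatorname{Im}w>0$ or $w=\infty$. By (4), the function
$$W=-\operatorname{Im}(\bar\varphi\varphi')=|\varphi|^2\operatorname{Im}u$$
satisfies $W'=y|\varphi|^2$. Thus $\varphi\ne0$ and $\operatorname{Im}u>0$ for $t>0$. The first part of the next lemma is the reduction of Ref. [1].

**Lemma 2.** *Let the drive be bounded. Let $\eta$ and $u_0$ be independent with densities $P_z$ and $P_w$, where $u_0=\infty$ if $w=\infty$. For $0<s<t$, the variable $u(t)$ has density $P_{u(t;z,w)}$, and the mean count is*

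$$
N_{s,t}(z,w)=\frac1\pi\int_s^t\operatorname{Im}u(t';z,w)\,dt'. \tag{9}
$$

*Moreover, with $c>0$ depending only on the bound for the drive,*

$$
\Big|\int_s^t\varphi^{-2}\,dt'\Big|\le\frac1{W(s)},\qquad W(t+1)\ge W(t)\,e^{cy/\langle z\rangle^{1/2}}. \tag{10}
$$

*Proof.* For $k\ge0$, the function $e^{iku(t;z,w)}$ is bounded and holomorphic in each of $z$ and $w$. Poisson's formula identifies it with the characteristic function of $u(t)$, which proves the first claim.

Suppose that $\lambda$ exceeds a large multiple of $1+\sqrt{|\eta|}$. The equation for $1/u$ shows that a neuron with $u>\lambda$ spikes within time $2/\lambda$. It also shows that the time from $u=\lambda$ to the spike is $(1+o(1))/\lambda$ as $\lambda\to\infty$. So $\lambda$ times the time spent above $\lambda$ during $(s,t]$ tends to $n_{s,t}$, and it is $\lesssim1+\sqrt{|\eta|}$ for all $\lambda>0$. Averaging, and using $\lambda\Pr\{u>\lambda\}\to\operatorname{Im}u(t';z,w)/\pi$, we obtain (9).

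Next, $(\bar\varphi/\varphi)'=2iW/\varphi^2$, so $\int\varphi^{-2}=\frac1{2i}\int W^{-1}d(\bar\varphi/\varphi)$. Since $|\bar\varphi/\varphi|=1$ and $W$ increases, integration by parts gives the first inequality in (10).

Finally, (8) and (9) give $\int_t^{t+1}\operatorname{Im}u\lesssim\langle z\rangle^{1/2}$. As $W'/W=y/\operatorname{Im}u$, the second inequality follows from the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *For a bounded drive and any $\rho\in L^1(\mathbb R^2)$,*
$$\sup_{t\ge s}\Big|\iint\rho(u_0,\eta)\,\big[n_{s,t}(\eta,u_0)-n^\infty_{s,t}(\eta)\big]\,du_0\,d\eta\Big|\to0\qquad(s\to\infty).$$

*Proof.* The bracket has modulus at most one. The products $P_w(u_0)P_z(\eta)$ span a dense subspace of $L^1$, because a bounded function with vanishing Poisson integrals is zero. It suffices to treat one such product.

Let $Z=\varphi_w/\varphi_\infty$ be the ratio of the two complex solutions. Then $Z'$ is a constant multiple of $\varphi_\infty^{-2}$, and $(1/Z)'$ is a constant multiple of $\varphi_w^{-2}$. By (10), both $Z$ and $1/Z$ converge. Hence $\int_s^tZ'/Z\to0$ uniformly in $t\ge s$, which is the claim by (9). ∎

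Because the actual population always has a density, the reference population may be started at any time.

**Lemma 4.** *If $C(t)$ has a limit along a solution, then the solution converges to an asynchronous state.*

*Proof.* By Lemma 1, $g$ has a finite limit $g_*$. Equation (2) gives $M(t+s)-M(t)\to r_*s$, where $g_*=\alpha(1+\epsilon\tau r_*)$. Thus $q(t+s)-q(t)\to hs$ locally uniformly, with $h=g_*^2/4-Kr_*$.

For fixed $L$, the transfer matrix over $[t-L,t]$ tends to that of $\dot u=u^2+z-h$. This flow has the attracting point $i\sqrt{z-h}$, and its repelling point lies in the open lower half-plane. For large $L$ it maps the closed upper half-plane into an arbitrarily small neighborhood of the attracting point. Therefore $u(t;z,w)\to i\sqrt{z-h}$.

Lemma 2 and the density argument of Lemma 3 now give convergence of the characteristic function of $(u,\eta)$. The same argument, in $L^1$ with weight $1+\sqrt{|\eta|}$, gives $\int p\,n^\infty_{t,t+s}\,d\eta\to s\Phi(h)$. By Lemma 3, $r_*=\Phi(h)$. ∎

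We next estimate how the count depends on the drive. For $A,\nu>0$, let $\mathcal F(A,\nu)$ consist of the functions $f$ on $[-1,\infty)$ that satisfy one of the following two conditions, for $j=0,1,2$:

$$
\begin{aligned}
&|f^{(j)}(x)|\le A(2+x)^{-3/2-\nu-j}\quad\text{for } x\ge-1;\\
&|f^{(j)}(x)|\le A(1-x)^{\nu-j}\quad\text{for } -1\le x<1,\ \text{ and } f=0\text{ for } x\ge1.
\end{aligned}\tag{11}
$$

For a function $D$ on an interval $I$, let $\|D\|_I$ be the supremum of $|D(t)-D(s)|$ over $s,t\in I$ with $|t-s|\le1$.

**Lemma 5 (fading memory).** *Let $f\in\mathcal F(A,\nu)$ vanish near $-1$, and extend it by zero. Let $q_0,q_1$ be drives with variation at most one on unit intervals, and put $D=q_1-q_0$. For integers $L\ge1$, and for $t\ge L+2$ and $t-1\le s\le t$,*

$$
\Big|\int f\,\big(n^\infty_{s,t}[q_1]-n^\infty_{s,t}[q_0]\big)\,d\eta\Big|\lesssim\|D\|_{[t-L-1,t]}+\omega(L)\,\|D\|_{[0,t]}, \tag{12}
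$$

*where $\omega(L)\to0$ as $L\to\infty$. The function $\omega$ and the implied constant depend only on $A$ and $\nu$.*

*Proof.* We first treat a single Lorentzian. For the drive $q_0+\theta D$, $0\le\theta\le1$, differentiation of (4) gives $\partial_\theta u(t')=-\varphi(t')^{-2}\int_0^{t'}\varphi^2\,dD$. Hence
$$\partial_\theta\int_s^tu\,dt'=-\int_0^tH\,dD,\qquad H(t')=\varphi(t')^2\int_{\max(s,t')}^t\varphi^{-2}.$$
On an interval $J$ of length at most one, integration by parts bounds $|\int_JH\,dD|$ by $\|D\|_J(\sup_J|H|+\sup_J|H'|)$.

Let $J$ have length one. Applying (4) on its subintervals of length $\langle z\rangle^{-1/2}$ gives $\sup_J|\varphi'|\lesssim\langle z\rangle^{1/2}\sup_J|\varphi|$. This Lipschitz bound implies $\sup_J|\varphi|^2\lesssim\langle z\rangle^{1/2}\int_J|\varphi|^2$. Consequently,
$$\sup_J\big(|\varphi|^2+|\varphi\varphi'|\big)\lesssim\langle z\rangle\int_J|\varphi|^2=\frac{\langle z\rangle}{y}\,\Delta_JW,$$
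where $\Delta_JW$ is the increment of $W$ over $J$.

Combine this with the first inequality in (10). For $t'\in[s,t]$, the choice $J=[t'-1,t']$ gives $|H|+|H'|\lesssim\langle z\rangle/y$. On a unit interval $J\subset[0,s]$ we get
$$|H|+|H'|\lesssim\frac{\langle z\rangle}{y}\,\frac{\Delta_JW}{W(s)}.$$
Cover $[0,s]$ by the intervals $[s-j-1,s-j]$ and by $[0,1]$. The increments of $W$ telescope. Those needed to cover $[0,s-L]$ sum to at most $2W(s-L)$. The second inequality in (10) then yields
$$\big|N_{s,t}[q_1]-N_{s,t}[q_0]\big|\lesssim\frac{\langle z\rangle}{y}\Big(\|D\|_{[t-L-1,t]}+e^{-cyL/\langle z\rangle^{1/2}}\|D\|_{[0,t]}\Big).$$

We now write $f$ as a signed mixture of Lorentzians. A dyadic partition of unity gives $f=\sum_{l\ge0}f_l$, where $f_l$ is supported on an interval of length $\ell_l$ and $|f_l^{(j)}|\lesssim A_l\ell_l^{-j}$. In the first case of (11), $\ell_l\asymp2^l$ and $A_l=2^{-l(3/2+\nu)}$. In the second, $\ell_l\asymp2^{-l}$ and $A_l=2^{-l\nu}$.

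Fix a smooth $\chi$ with $\chi(y)=y$ for $y\le1/2$ and $\chi(y)=0$ for $y\ge1$. The function $U_l(\xi,y)=f_l(\xi)\,\ell_l\,\chi(y/\ell_l)$ vanishes on $y=0$, where $\partial_yU_l=f_l$. Green's formula gives
$$f_l(\eta)=-\iint_{y>0}P_z(\eta)\,\nabla^2U_l(z)\,d\xi\,dy,\qquad|\nabla^2U_l|\lesssim A_l\,y/\ell_l^2.$$
Thus $f=\iint P_z\,\mu(z)\,d\xi\,dy$, where $|\mu|\le\mu_0$ for a function $\mu_0$ depending only on $A$ and $\nu$. It satisfies
$$\iint\mu_0\,\frac{\langle z\rangle^{3/2}}{y}\,d\xi\,dy\lesssim\sum_l2^{-l\nu}<\infty.$$
This bound justifies Fubini's theorem. Integrating the single-Lorentzian estimate proves (12) with
$$\omega(L)=\iint\mu_0\,\frac{\langle z\rangle}{y}\,e^{-cyL/\langle z\rangle^{1/2}}d\xi\,dy,$$
which tends to zero by dominated convergence. ∎

After a large burst, subthreshold neurons may linger near their unstable equilibrium and fire much later. The next lemma bounds this activity independently of the earlier history. The *backward solution* at time $t$ is the solution $S$ of (4) with $S(t)=0$ and $S'(t)=-1$.

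**Lemma 6.** *Suppose that the initial voltage is independent of $\eta$; the reference population is allowed. If the backward solution for $\eta_0$ is positive on $[t-L,t)\subset[0,t)$, then the neurons with $\eta\le\eta_0$ contribute at most*
$$\sup p\Big/\int_{t-L}^tS^2\,dt'$$
*to the firing rate at time $t$.*

*Proof.* By averaging, we may assume that all neurons have the same $u_0$. The neurons that spike at time $t$ are those with $\eta=E_j(t)$. Here the $E_j(t)$ are the eigenvalues of (4) on $[0,t]$, with the given condition at $0$ and $\varphi(t)=0$.

Let $\psi_j$ be the orthonormal eigenfunctions. Lagrange's identity gives $E_j'(t)=-\psi_j'(t)^2$. The rate in question is therefore $\sum_{E_j\le\eta_0}p(E_j)\psi_j'(t)^2$.

By Sturm comparison, the backward solution for any $E_j\le\eta_0$ is at least $S$ on $[t-L,t]$. Hence $|\int_{t-L}^t\psi_jS|\ge|\psi_j'(t)|\int_{t-L}^tS^2$. Bessel's inequality now gives $\sum_{E_j\le\eta_0}\psi_j'(t)^2\le1/\int_{t-L}^tS^2$. ∎

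## IV. Global stability analysis of the asynchronous state

We say that $p$ has a **soft edge** if there are $A,\nu>0$ and scales $0<\sigma(h)\le Ah$ with the following property. For all $h<\eta_{\max}$ sufficiently close to $\eta_{\max}$, we have $p(h)>0$, and the function
$$f_h(x)=p\big(h+\sigma(h)x\big)/p(h),$$
restricted to $x\ge-1$, belongs to $\mathcal F(A,\nu)$. This places no further condition on the rest of the distribution. Direct differentiation verifies it in three cases:

- Lorentzian densities, with $\sigma=h/2$.
- Gaussian densities, with $\sigma=1/h$.
- Densities equal to $(\eta_{\max}-\eta)^\nu\tilde p(\eta)$ near a finite edge, where $\nu>0$ and $\tilde p$ is $C^2$ and positive up to the edge. Here $\sigma=\eta_{\max}-h$.

Put $\Lambda(h)=\log(1/p(h))$. Condition (11) for one fixed $h$ shows that $p$ vanishes at a finite edge, and that $p\lesssim\eta^{-3/2-\nu}$ at an infinite one. Thus $\Lambda\to\infty$ and $hp(h)\Lambda(h)\to0$ as $h\to\eta_{\max}$.

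**Theorem 1.** *Let $p$ have a soft edge. There are $c_*>0$ and $h_0<\eta_{\max}$, depending only on $p,\alpha,\epsilon$, with the following property. If an asynchronous state has $h_0\le h<\eta_{\max}$ and*

$$
K\,|\Phi'(h)|\,\Lambda(h)\le c_*, \tag{13}
$$

*then every solution converges to it. In particular, for every $K\ge0$, all sufficiently large $\tau$ are curative.*

*Proof.* Take $h_0>\alpha^2/4$. Implied constants depend only on $p,\alpha,\epsilon$, and $o(1)$ refers to $t\to\infty$ along a fixed solution.

*Rescaling.* Measure time in units of $\sigma^{-1/2}$ and $u$ in units of $\sigma^{1/2}$, where $\sigma=\sigma(h)$. Set
$$\eta=h+\sigma x,\qquad M=\sigma p(h)\,m,\qquad g=g_*e^{\gamma a},\qquad\gamma=2\sigma/g_*^2\le A/2.$$
Then $m$ counts spikes against the density $f_h(x)$. Equations (2) and (3) become

$$
\begin{aligned}
du&=(u^2+x)\,dt-dQ,\\
dQ&=\Psi(a)\,dt+\sqrt{\gamma/2}\;e^{\gamma a}\,da-\kappa\,(dm-\bar r\,dt),\\
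da&=b\,\big(dm-R(a)\,dt\big).
\end{aligned}\tag{14}
$$

Here
$$\Psi(a)=\frac{e^{2\gamma a}-1}{2\gamma},\qquad R(a)=\bar r\,\frac{g-\alpha}{g_*-\alpha},\qquad b=\tfrac12\epsilon\,p(h)g_*^2,\qquad\kappa=Kp(h)\sqrt\sigma,$$
and $\bar r=F(0)$, where $F(v)=\frac1\pi\int f_h(x)\sqrt{[x-v]_+}\,dx$.

Since $f_h(0)=1$, condition (11) gives $F\asymp1$ and $-F'\asymp1$ on a fixed neighborhood of zero. In particular,
$$\Phi(h)\asymp p(h)\sigma^{3/2},\qquad|\Phi'(h)|\asymp p(h)\sigma^{1/2}.$$
Hence $\kappa\asymp K|\Phi'(h)|$. Also $g_*^2/4=h+\kappa\bar r\sigma\lesssim h$, so $b\lesssim hp(h)$. By choosing $c_*$ and $h_0$ we can therefore make $(b+\kappa)\Lambda$ as small as we wish, with $\Lambda\ge1$.

The function $R$ is increasing, with $R(0)=\bar r$ and $0\le R\lesssim e^{\gamma a}$. Fix a constant $\delta>0$ such that, for $|a|\le\delta$,
$$|\Psi|\le\tfrac18,\qquad\Psi'\asymp1,\qquad-F'(\Psi)\asymp1,\qquad R'\lesssim1.$$

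*Step 1: eventually $a\ge-\delta$.* Suppose that $a\le-\delta/2$ on a window of length $L_1$, and let $\Delta m$ be the increment of $m$ there. Since $da\le b\,dm$, we have
$$dQ\le\big(\Psi(-\delta/2)+\kappa\bar r\big)dt+O(b)\,dm.$$
Apply the lower bound in (8) with $k^2=x-\Psi(-\delta/2)>0$, and integrate against $f_h$. This gives
$$\Delta m\ge L_1F\big(\Psi(-\delta/2)\big)-O(1+\kappa L_1+b\,\Delta m).$$
Now $F(\Psi(-\delta/2))-\bar r\gtrsim\delta$. So $\Delta m\ge\bar rL_1+1$ for a large constant $L_1$ and small $b,\kappa$, and $a$ gains at least $b$ across the window.

Every stay below $-\delta/2$ must therefore end. During an excursion that starts from $-\delta/2$, the variable $a$ falls by at most $b\bar rL_1\le\delta/2$. From now on we consider only times at which $a\ge-\delta$.

*Step 2: large bursts stop.* From $da\ge-bR\,dt$ we obtain

$$
dQ\ge\big[\Psi(a)-O(b)\,e^{2\gamma a}\big]dt-\kappa\,dm. \tag{15}
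$$

We have $e^{2\gamma a}=1+2\gamma\Psi\lesssim\Psi+\frac12$. For small $b$, it follows that
$$dQ+\tfrac12dt\ge G^2dt-\kappa\,dm,\qquad G=c_0e^{\gamma a},$$
with a constant $c_0>0$. Moreover $G\ge G_0$ for a constant $G_0\in(0,1]$, and $d(1/G)\le O(b)\,dt$.

Call an interval *calm* if $\kappa\int_Jdm/G\le G_0/8$ for all its subintervals $J$ of length at most one. Let $[T,t]$ be calm, and let $S$ be the backward solution at time $t$ for $x=-1/2$. We claim that

$$
S>0\ \text{ on }[T,t),\qquad\int_{t-L}^tS^2\gtrsim e^{G_0L}\quad\text{for }2\le L\le t-T. \tag{16}
$$

To see this, put $u=-S'/S$ and $v=u/G$. While $1/2\le v\le3/4$,
$$dv\le G\,\big[v^2-1+O(b)\big]dt+\kappa\,dm/G\le-\tfrac14G_0\,dt+\kappa\,dm/G.$$
During a stay of length $\ell$ in this band, $v$ gains at most $-G_0\ell/4+(\ell+1)G_0/8\le1/8$. It cannot cross the band upward. But $v\to+\infty$ at time $t$, and $v$ would start from $-\infty$ after any zero of $S$. Hence $S>0$ and $u>G/2$ throughout $[T,t)$.

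Further, $d\log|S'|\le\kappa\,dm/u\le2\kappa\,dm/G$. So $|S'|\ge e^{-1/4}$ on $[t-1,t]$, and $S(t-1)\ge1/2$. From there $S$ grows backward in time at rate at least $G_0/2$, which proves (16).

Since $\sup f_h\lesssim e^\Lambda$, Lemma 6 and (16) provide a length $L\asymp\Lambda$ with the following property. Whenever $[t-L,t]$ is calm, the reference neurons with $x\le-1/2$ fire at total rate at most one at time $t$.

For $x>-1/2$, use the upper bound in (8) with $k^2=x+1$. These neurons contribute $O(1+\kappa\,\Delta m)$ on a unit interval. By Lemma 3, for all sufficiently late $t$ such that $[t-L-1,t]$ is calm, the increment over $[t-1,t]$ satisfies $\Delta m\lesssim1+\kappa\,\Delta m$. Therefore

$$
m(t)-m(t-1)\lesssim1. \tag{17}
$$

Calm intervals exist because the ATP supply limits the average number of spikes. Indeed, (14) gives
$$\int_0^te^{-\gamma a}dm\le\int_0^te^{-\gamma a}R\,dt'+\frac{e^{-\gamma a(0)}}{\gamma b},$$
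and $e^{-\gamma a}R\lesssim1$. There are thus arbitrarily late intervals $[T,T+L+1]$ on which $\int dm/G\lesssim\Lambda$. They are calm because $\kappa\Lambda$ is small.

Take one that is late enough for (17) to apply. If $[T,t]$ is calm and $t\ge T+L+1$, then (17) gives $\kappa\int_{t-1}^tdm/G\le G_0/16$ for small $\kappa$. By continuity, the calm interval extends beyond $t$. So $[T,\infty)$ is calm, and (17) holds at all late times.

By (16) and Sturm comparison, each neuron with $x\le-1/2$ fires at most once after $T$. These neurons therefore contribute $o(1)$ to late windows.

*Step 3: eventually $a\le\delta$.* Suppose that $a\ge\delta/2$ on a late window of length $L_2$. For small $b$, (15) gives $dQ\ge\Psi(\delta/4)\,dt-\kappa\,dm$ there. For $x>-1/2$, apply (8) with $k=\sqrt{[x-\Psi(\delta/4)]_+}+\zeta$, where $\zeta>0$. We obtain
$$\Delta m\le L_2F\big(\Psi(\delta/4)\big)+O(1+\zeta L_2+\kappa\,\Delta m/\zeta).$$
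Choose $\zeta$ small, then $L_2$ large, then $\kappa$ small. The result is $\Delta m\le\bar rL_2-1$, so $a$ loses at least $b$ across the window. By (17), excursions above $\delta/2$ overshoot by at most $O(bL_2)\le\delta/2$. Hence eventually $|a|\le\delta$.

*Step 4: contraction.* Put $e(t)=m(t)-\bar rt$ and
$$X=\limsup_{t\to\infty}\|e\|_{[t-1,t]},\qquad Y=\limsup_{t\to\infty}|a(t)|,\qquad Z=X+Y.$$
These are finite. Suppose that $Z>0$. Move the time origin so far forward that Steps 1–3 apply for all $t\ge0$, and that $\|e\|_{[0,\infty)}+\sup_{t\ge0}|a|\le2Z$. Restart the reference population at the new origin.

The variation of $Q$ on unit intervals is now at most $1/8+O(b+\kappa)\le1$. By (16), reference neurons with $x\le-1/2$ never fire. We may therefore cut $f_h$ off smoothly between $-1$ and $-1/2$ and apply Lemma 5.

For a given $t$, compare $Q$ with the linear drive $t'\mapsto\Psi(a(t))\,t'$, and call the difference $D$. By (14), $\|a\|_{[0,\infty)}\lesssim bZ$. Thus, for an integer $L_3\ge1$,
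$$\|D\|_{[t-L_3-1,t]}\lesssim(bL_3+\kappa)Z,\qquad\|D\|_{[0,t]}\lesssim Z.$$

Under a linear drive of slope $\Psi$, a reference neuron with $x=\Psi+k^2$ has count $\lfloor kt/\pi\rfloor-\lfloor ks/\pi\rfloor$. By the Riemann–Lebesgue lemma for periodic functions, the total count is $(t-s)F(\Psi)+o(1)$ for $t-1\le s\le t$. This is uniform in $|\Psi|\le1/8$, since the functions $2kf_h(\Psi+k^2)$ form a compact subset of $L^1(0,\infty)$.

Lemmas 3 and 5 now give, for $t-1\le s\le t$,

$$
m(t)-m(s)=(t-s)\,F\big(\Psi(a(t))\big)+O(\beta Z)+o(1),\qquad\beta=bL_3+\kappa+\omega(L_3). \tag{18}
$$

It follows that $X\lesssim Y+\beta Z$.

Next, $F(\Psi(a(t)))-R(a(t))=-c_t\,a(t)$, where $c_t\ge c$ for a constant $c>0$. Integrating the last equation of (14) over $[t-1,t]$ and using (18), we find
$$(1+bc_t)\,a(t)=a(t-1)+O(b\beta Z)+o(1).$$
Hence $(1+bc)Y\le Y+O(b\beta Z)$, that is, $Y\lesssim\beta Z$.

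Altogether $Z\lesssim\beta Z$. This is impossible once $L_3$ is large and then $b,\kappa$ are small. So $Z=0$ and $g\to g_*$, and Lemma 4 gives convergence.

*Step 5: large $\tau$.* As $h\to\eta_{\max}$, we have $|\Phi'|\Lambda\lesssim hp\Lambda\to0$. Given $K$, choose $h_1\ge h_0$ such that (13) holds on $[h_1,\eta_{\max})$. Equations (6) are equivalent to
$$\tfrac14\alpha^2\big(1+\epsilon\tau\Phi(h)\big)^2-h-K\Phi(h)=0.$$
The left side is negative near $\eta_{\max}$. It is nonnegative at $h_1$ whenever

$$
\tau\ge\tau_1:=\frac{2\sqrt{h_1+K\Phi(h_1)}-\alpha}{\alpha\epsilon\,\Phi(h_1)}. \tag{19}
$$

For every such $\tau$ there is a root in $[h_1,\eta_{\max})$, so $\tau$ is curative. ∎

Formula (19) gives a dose law, $\tau_1\asymp\sqrt{h_1}/\Phi(h_1)$. To assess it, we compare it with linear stability. Linearizing (2) and the complex equation (3) about an asynchronous state, with perturbations proportional to $e^{\lambda t}$, gives
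$$1=\Big[K-\frac{\epsilon g_*(\lambda+g_*)}{2\big(\lambda+g_*/(\alpha\tau)\big)}\Big]\Gamma(\lambda),\qquad\Gamma(\lambda)=\frac2\pi\int_h^\infty\frac{\sqrt{\eta-h}\;p(\eta)}{\lambda^2+4(\eta-h)}\,d\eta .$$

For large $K$, choose $h$ near the edge with $K|\Phi'(h)|=2$, and determine $\tau$ from (6). If $\lambda$ is a sufficiently small fixed multiple of $\sqrt\sigma$, then (11) gives $\frac34|\Phi'(h)|\le\Gamma(\lambda)\le|\Phi'(h)|$. The ATP term contributes $O(hp(h))$, which tends to zero. The right side thus exceeds one at this $\lambda$. It tends to zero as $\lambda\to\infty$, so there is a positive root.

Inserting the three examples gives the following orders as $K\to\infty$, with $p,\alpha,\epsilon$ fixed.

| Heterogeneity | All $\tau$ above this order are curative | Linear instability occurs at a $\tau$ of this order |
|---|---|---|
| Lorentzian | $(K\log K)^{2/3}$ | $K^{2/3}$ |
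| Gaussian | $K(\log K)^{7/4}$ | $K(\log K)^{3/4}$ |
| Finite edge, exponent $\nu>0$ | $(K\log K)^{(2\nu+3)/(2\nu+1)}$ | $K^{(2\nu+3)/(2\nu+1)}$ |

In these cases, seizure-like regimes can outlast the linear instability by at most a power of $\log K$ in $\tau$.

## V. Failure of metabolic control at a hard edge

The series $\sum2^{-l\nu}$ in Lemma 5 diverges at $\nu=0$. We now show that Theorem 1 itself can fail there. We say that $p$ has a **hard edge** if $\eta_{\max}<\infty$ and $p(\eta)\to p_+>0$ as $\eta\uparrow\eta_{\max}$. Uniform and truncated Gaussian densities are examples.

**Theorem 2.** *Let $p$ have a hard edge. There is a constant $b_0$, depending only on $\sup p/p_+$, such that the following holds if*
$$b:=2\epsilon\,\eta_{\max}\,p_+\ge b_0.$$
*For every $K\ge0$, no sufficiently large $\tau$ is curative. More precisely, $C(t)$ has no limit whenever $C(0)\le\alpha/(4\sqrt{\eta_{\max}})$ and $\rho_0$ lies within $L^1$ distance $1/\tau$ of a product probability density $\rho_1(V)p(\eta)$.*

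The idea is that a deep depletion of ATP silences the whole population. During recovery, the neurons at the edge then fire almost together and cause another deep depletion.

*Proof.* Rescale as in Sec. IV, with $h$, $g_*$ and $p(h)$ replaced by $\eta_{\max}$, $g_+=2\sqrt{\eta_{\max}}$ and $p_+$. Choose the scale by
$$\sigma^{3/2}=\frac{g_+^2(g_+-\alpha)}{2\alpha\tau}.$$
All neurons have $x\le0$, and
$$dQ=\Psi(a)\,dt+\sqrt{\gamma/2}\;e^{\gamma a}da-\kappa\,dm,\qquad da=b\,dm-\frac{g-\alpha}{g_+-\alpha}\,dt.$$

In this proof $b$ is large and fixed, $o(1)$ refers to $\tau\to\infty$, and implied constants are absolute. We have $\gamma,\kappa=o(1)$, and the density of $x$ tends to one uniformly on bounded subsets of $x<0$.

Let $j(t)$ be the rescaled firing rate of the product population under the same drive. By Sturm separation,
$$\Big|m(t)-m(s)-\int_s^tj\,dt'\Big|\le\frac1{\tau\sigma p_+}=o(1)$$
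for all $s<t$.

Put $a_0=\sqrt b$ and $\theta=2/\sqrt b$. Let $a_1=-2.338\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. For large $\tau$ we have $a(0)\ge(\log2)/\gamma>a_0$. We claim that

$$
\limsup_{t\to\infty}a(t)\ge a_0. \tag{20}
$$

Suppose not, and let $T$ be the last time at which $a=a_0$. After $T$ we have $a<a_0$ and $da\ge-(1+o(1))\,dt$. On $[T,T+3a_0]$ it follows that $a\ge-3a_0$ and $b\,\Delta m\le4a_0$. On this interval, therefore,

$$
dQ=a\,dt+o(1),\qquad da=b\,dm-dt+o(1), \tag{21}
$$

where the errors are measured in total variation.

*Silent recovery.* Let $T'=T+a_0/2$, so that $a\ge a_0/2-o(1)$ on $[T,T']$. Let $t_0$ be the first time after $T'$ at which either $a=a_1+\theta$ or $b\int_{T'}^{t_0}j=\theta/4$. By (21), $t_0\le T'+a_0+4$.

For $t\in[T',t_0]$ and $0\le s\le a_0/2$, we have
$$a(t-s)\ge a_2+s,\qquad a_2:=a_1+\theta/2.$$
If $t-s\ge T'$, this follows from (21) and the definition of $t_0$. Otherwise it follows from the bound on $[T,T']$.

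The solution of $Y''=(a_2+s)Y$ with $Y(0)=0$ and $Y'(0)=1$ is
$$Y(s)=\operatorname{Ai}(a_2)\operatorname{Ai}(a_2+s)\int_{a_2}^{a_2+s}\operatorname{Ai}^{-2}.$$
It is positive for $s>0$. Since $\operatorname{Ai}(a_2)\gtrsim\theta$, the Airy asymptotics give $\int_0^{a_0/2}Y^2\gtrsim\theta^2e^{ca_0^{3/2}}$.

For the drive $a\,dt$, Sturm comparison shows that the backward solution for $x=0$ is at least $Y(s)$ at time $t-s$. By (21), replacing this drive by $dQ$ changes the derivative of that solution by $o(1)$. Hence $S(t-s)\ge Y(s)/2$ for large $\tau$. Lemma 6 yields
$$b\int_{T'}^{t_0}j\,dt\lesssim\frac{\sup p}{p_+}\,b^{5/2}e^{-cb^{3/4}}.$$
For large $b_0$, the left side is thus less than $\theta/4$. The first alternative must occur, and $a(t_0)=a_1+\theta$.

*The next burst.* Put $t_1=t_0+3\theta$ and $J=[t_0-a_0/2,\,t_1]\subset[T,T+3a_0]$. For $t\in J$ with $t\le t_0$, (21) gives
$$a(t)\le a_1+(t_1-t)-2\theta+o(1).$$
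On $[t_0,t_1]$ we use only $a<a_0$.

Take $\psi(t)=\operatorname{Ai}(a_1+t_1-t)$, cut off smoothly over the first unit of $J$. It vanishes at both ends of $J$. It satisfies $\int_J\psi^2\asymp1$ and $\int_{t_0}^{t_1}\psi^2\lesssim\theta^3$. The Airy equation gives
$$\frac{\int_J\psi'^2dt+\int_J\psi^2dQ}{\int_J\psi^2dt}\le-2\theta+O(a_0\theta^3)+O\big(e^{-ca_0^{3/2}}\big)+o(1)<-\theta.$$
The last inequality holds for large $b$ and then large $\tau$, because $a_0\theta^2=4/\sqrt b$.

If a neuron does not fire in $J$, its equation and an integration by parts give
$$\int_J(\psi'^2-x\psi^2)\,dt+\int_J\psi^2dQ=\int_J(\psi'+u\psi)^2dt\ge0.$$
So every neuron with $-\theta\le x\le0$ fires in $J$, and $m$ increases by at least $\theta-o(1)$. At the left end of $J$ we have $a\ge a_1$, and $b\theta=2a_0$. By (21),
$$a(t_1)\ge a_1+2a_0-a_0/2-3\theta-o(1)>a_0.$$
This contradicts the choice of $T$ and proves (20).

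*Conclusion.* If $C(t)$ had a limit, Lemma 4 would give an asynchronous state. Its rate is positive, since $r_*=0$ would imply $h=\alpha^2/4<\eta_{\max}$ and hence $\Phi(h)>0$. Thus $h<\eta_{\max}$, and (6) gives
$$\frac{g_*^2}{4}<\eta_{\max}+\frac{K(g_*-\alpha)}{\alpha\epsilon\tau}.$$
So $g_*$ exceeds $g_+$ by at most a fixed multiple of $1/\tau$. As $\gamma$ is proportional to $\tau^{-2/3}$, the limit of $a$ is at most $o(1)$. This contradicts (20). ∎

Together, the two theorems give a sharp criterion.

**Corollary.** *Suppose that $p(\eta)=(\eta_{\max}-\eta)^\nu\tilde p(\eta)$ near a finite edge $\eta_{\max}>\alpha^2/4$, where $\nu\ge0$ and $\tilde p$ is $C^2$ and positive up to the edge. The following are equivalent:*

1. *For every $\epsilon>0$ and $K\ge0$, all sufficiently large $\tau$ are curative.*
2. *$\nu>0$.*

*Proof.* For $\nu>0$, apply Theorem 1. For $\nu=0$, apply Theorem 2 with $\epsilon\ge b_0/(2\eta_{\max}p_+)$. ∎

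## VI. Summary and discussion

The return to asynchrony found numerically in Ref. [9] reflects a global property of the spiking population. For every density with a soft edge, sufficiently slow ATP production excludes periodic, quasiperiodic and chaotic collective regimes alike. The Lorentzian tail is not needed for this, although it changes the required dose. Recurrent excitation raises the dose but cannot defeat the treatment.

The obstruction we find lies in the metabolic loop itself. When the firing threshold is $h$, the gain of this loop is of order $\epsilon hp(h)$. The diet moves $h$ toward the upper end of the distribution. At a soft edge the gain then tends to zero. At a hard edge it tends to a positive limit, and a large limit sustains an alternation of silence and bursts. This resembles the metabolic burst suppression described in Ref. [11], and it occurs even without synaptic coupling.

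The results have several limits. Theorem 1 gives no convergence rate, and its constants have not been evaluated. Theorem 2 leaves open hard edges with $b<b_0$, and the bursts detected in its proof involve only a fraction of order $\tau^{-2/3}$ of the population. Both theorems concern infinitely many noiseless neurons with instantaneous synapses and a common ATP pool. With neuron-specific ATP [12], the most excitable cells would no longer restrain the others, and that case requires a separate analysis.

## Data availability

No data were generated in this study.
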